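# Large delays in an arbitrary network of interacting servers; when the collective overload is balanced

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large delays in a finite stable network with Poisson input flows. Each flow has its own set of accessible servers, and a message goes to the server of this set that will be free first. The message lengths have a common distribution whose moment generating function $\varphi$ is finite near zero and tends to infinity at the end of its domain.

Suppose that $\theta/(\varphi(\theta)-1)$ is convex, as it is for all lengths with increasing failure rate. Then in every such network the exponential decay rate of the delay of each flow is explicit: it is a minimum, over subnetworks, of a sum of one-server exponents taken at the balanced loads. Convexity is also necessary for this formula to hold in all networks. Under convexity, and when no minimizing subnetwork contains another, we find the trajectories along which the overload develops. For the largest delay in the network we find the decay rate without assuming convexity.

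## 1. Introduction

This paper determines which servers of a network with dynamic routing take part in a large delay, and how probable such a delay is.

Pechersky and Vvedenskaya [1] asked these questions for a circle of identical servers, with one flow for each pair of neighbors. They argued, without a complete proof, that a large delay is produced by an arc of servers working as one pooled server. At a high input rate the arc becomes the whole circle. They also suggested that such collective behavior may occur in other networks.

Most earlier work concerns two servers: see [2, 3] for routing by queue length and [4, 5] for routing by workload. Ridder and Shwartz [6] treat any number of servers sharing one flow, and Vvedenskaya [7] treats another symmetric geometry. For an arbitrary network with routing by queue length and exponential service, Puhalskii and Vladimirov [8] prove a large deviation principle for trajectories. Such a principle leaves open a variational problem whose integrand changes whenever two queues change order. To our knowledge, the delay exponent of a given flow in an arbitrary network was not known.

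We solve this problem for routing by workload, under a convexity condition on the common length distribution. Keep only the flows confined to a set $A$ of servers, spread their rates over $A$ as evenly as the constraints allow, and add up the exponents of the resulting one-server queues. The delay exponent is the least of these sums over all $A$ containing the servers of the given flow.

In general the overloaded servers do not act as one pooled server. When no minimizing set contains another, we show that they split into groups. The groups leave zero at different times, rise at different speeds, and reach the level of the delay simultaneously.

The convexity condition is sharp. For every length distribution of our class that violates it, some network of three servers has a more probable scenario, in which one server rises only part of the way. For such distributions we obtain two-sided bounds for each flow and the exact exponent of the largest delay. The latter contains the formula of [1]. All asymptotics in the paper are logarithmic.

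Balanced loads are taken from Hajek [9]. The picture of an overflow built level by level from balanced subnetworks goes back to a conjecture of Alanyali and Hajek [10] for a different, infinite-server model, which we do not treat. Our main step is Lemma 4. Servers cross a given level for the first time at different moments, but the rates they receive at these moments fit into a single static allocation.

Section 2 contains the results and their proofs. Section 3 discusses particular distributions.

## 2. General networks. Main results

Let $S$ be a finite set of FIFO servers with infinite buffers and speeds $c_i>0$. Let $F$ be a finite set of independent Poisson flows with rates $\lambda_f>0$. Flow $f$ has access to a nonempty set $S_f\subseteq S$, and these sets cover $S$.

The message lengths are independent copies of a random variable $\xi>0$. Put $\varphi(\theta)=\mathbf E e^{\theta\xi}$ and $\psi=\varphi-1$. As in [1], we always assume that for some $\theta_+\in(0,\infty]$
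$$
\varphi(\theta)<\infty\ \text{ for }\theta<\theta_+,\qquad \lim_{\theta\uparrow\theta_+}\varphi(\theta)=\infty. \tag{1}
$$

The *level* $w_i(t)$ of server $i$ is its unfinished work divided by $c_i$. A message of flow $f$ joins a server of least level in $S_f$. Ties are broken by a fixed order or uniformly at random.

For $A\subseteq S$ put
$$
F(A)=\{f:S_f\subseteq A\},\qquad \lambda(A)=\sum_{f\in F(A)}\lambda_f,\qquad c(A)=\sum_{i\in A}c_i .
$$
All networks considered are *stable*, that is,
$$
\rho_*:=\max_{A\neq\emptyset}\frac{\lambda(A)}{c(A)}<\hat\lambda:=\frac1{\mathbf E\xi}. \tag{2}
$$
We take $w(t)$, $t\in\mathbb R$, in its stationary regime, which exists by Lemma 2. The virtual waiting time of flow $f$ is $\omega_f=\min_{i\in S_f}w_i(0)$. We fix a flow $f_1$ and write $\omega=\omega_{f_1}$ and $B=S_{f_1}$.

### 2.1. Balanced fluctuations

The function $\theta/\psi(\theta)$ decreases strictly from $\hat\lambda$ to $0$ on $(0,\theta_+)$. Let $\Theta$ be its inverse. Thus, for $0<\rho<\hat\lambda$, the number $\Theta(\rho)$ is the positive root of
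$$
\theta=\rho\,\psi(\theta). \tag{3}
$$
Put $\Theta(0)=\theta_+$, and $\Theta(\rho)=0$ for $\rho\ge\hat\lambda$.

An *allocation on $A$* is a family $a_{fi}\ge0$, where $f\in F(A)$ and $i\in S_f$, such that $\sum_i a_{fi}=\lambda_f$. Its *loads* are $\rho_i=c_i^{-1}\sum_f a_{fi}$, $i\in A$. It is *balanced* if
$$
a_{fi}>0\quad\Longrightarrow\quad \rho_i=\min_{j\in S_f}\rho_j .
$$
Balanced allocations exist, and all of them have the same loads $\rho_i^A$ (Lemma 1). Define
$$
G(A)=\sum_{i\in A}c_i\,\Theta(\rho_i^A),\qquad J=\min_{B\subseteq A\subseteq S}G(A). \tag{4}
$$
The sets attaining this minimum are called *optimal*. Define $\check J$ by (4) with $\Theta$ replaced by its greatest convex minorant $\check\Theta$ on $[0,\infty)$.

Our condition on the lengths is
$$
\frac{\theta}{\varphi(\theta)-1}\ \text{ is convex on }(0,\theta_+). \tag{5}
$$
The inverse of a decreasing convex function is convex, so (5) is equivalent to convexity of $\Theta$.

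**Theorem 1.** *Let the length distribution satisfy (1).*

1) *For every stable network and every flow $f_1$,*
$$
\check J\le\liminf_{x\to\infty}\frac{-1}{x}\ln\Pr(\omega\ge x)\le\limsup_{x\to\infty}\frac{-1}{x}\ln\Pr(\omega\ge x)\le J .
$$

2) *If (5) holds, then for every stable network and every flow $f_1$,*
$$
\lim_{x\to\infty}\frac{-1}{x}\ln\Pr(\omega\ge x)=J .
$$

3) *If (5) fails, then there is a stable network with three servers and three flows in which the upper limit is strictly less than $J$.*

The largest delay has a simpler exponent, for which (5) is not needed. Put
$$
g(A)=c(A)\,\Theta\big(\lambda(A)/c(A)\big),\qquad J_0=\min\{g(A):F(A)\ne\emptyset\}.
$$

**Theorem 2.** *Under (1), in every stable network,*
$$
\lim_{x\to\infty}\frac{-1}{x}\ln\Pr\Big(\max_{f\in F}\omega_f\ge x\Big)=J_0 .
$$

If the symmetries of the network act transitively on the flows, then $J_0$ is the exponent of each flow. Consider the circle of $k$ unit-speed servers with flows of rate $\lambda$. A proper subset of $l+1$ servers contains at most $l$ flows, with equality for an arc. Hence
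$$
J_0=\min\Big[k\Theta(\lambda),\ \min_{1\le l\le k-2}(l+1)\,\Theta\Big(\frac{l\lambda}{l+1}\Big)\Big],
$$
which is the expression of [1].

### 2.2. Scaled processes and the trajectory of an overload

Let $\pi_{fi}(w)$ be the probability that a message of flow $f$ joins server $i$ in state $w$. We use the following processes.

1. $X_{fi}(t)$ is the work brought by $f$ to $i$ during $(0,t]$. We put $X_i=\sum_fX_{fi}$ and $\zeta_f=\sum_iX_{fi}$.
2. $E_{fi}(t)=\lambda_f\int_0^t\pi_{fi}(w(s))\,ds$ is the compensator of the number of these messages. We put $E_i=\sum_fE_{fi}$.
3. $D_i(t)$ is the time in $(0,t]$ during which $i$ is busy.

Thus $w_i(t)=w_i(0)+X_i(t)/c_i-D_i(t)$. A superscript $n$ denotes scaling: $w^n(t)=w(nt)/n$, and likewise for the other processes.

For $0<\rho<\hat\lambda$ put
$$
v(\rho)=\rho\,\psi'(\Theta(\rho))-1 .
$$
With $\theta=\Theta(\rho)$ this equals $\theta\psi'(\theta)/\psi(\theta)-1$. Since $\psi$ is a power series with positive coefficients and no constant term, $v$ is positive and strictly decreasing in $\rho$.

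We shall see that all loads of an optimal set $A$ lie in $(0,\hat\lambda)$. For $t\le0$ define
$$
z_i^A(t)=\big(1+v(\rho_i^A)\,t\big)^+\quad(i\in A),\qquad z_i^A(t)=0\quad(i\notin A).
$$

**Theorem 3.** *Assume (1), (2) and (5), and suppose that no optimal set contains another one. Then for all $T_1,\varepsilon>0$,*
$$
\lim_{n\to\infty}\Pr\Big(\min_{A\ \mathrm{optimal}}\ \sup_{-T_1\le t\le0}|w^n(t)-z^A(t)|>\varepsilon\ \Big|\ \omega\ge n\Big)=0 .
$$

Thus servers with a larger balanced load start earlier and rise more slowly. While they are ahead, the flows they share with the other servers of $A$ are diverted to those servers.

### 2.3. Proofs

The first lemma is standard, see [9].

**Lemma 1.** *Balanced allocations on $A$ exist, and their loads have the following properties.*

1) *They are unique, and they minimize $\sum_{i\in A}c_i\Phi(\rho_i)$ over all allocations, for every convex $\Phi$ on $[0,\infty)$ that is finite on $(0,\infty)$.*

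2) *$\rho_i^A=0$ if and only if no flow of $F(A)$ has access to $i$.*

3) *The largest load equals $\lambda(A')/c(A')\le\rho_*$, where $A'$ is the set of servers having that load.*

**Proof.** An allocation minimizing $\sum c_i\rho_i^2$ is balanced. Otherwise a small transfer within one flow would improve it.

Let $a$ be balanced. If $i\in S_f$ with $f\in F(A)$, choose $j$ with $a_{fj}>0$. Then $\rho_i\ge\rho_j>0$. The remaining servers have load zero in every allocation. This proves 2).

For another allocation $a'$ with loads $\rho'$,
$$
\sum_{i:\rho_i>0}c_i[\Phi(\rho_i')-\Phi(\rho_i)]\ge\sum_{f\in F(A)}\sum_{i\in S_f}\Phi_+'(\rho_i)(a'_{fi}-a_{fi})\ge0,
$$
because $a$ places each flow where the right derivative $\Phi'_+(\rho_i)$ is least. Strict convexity of $\rho^2$ gives uniqueness, and 1) follows.

Finally, a flow that contributes to $A'$ belongs to $F(A')$, by the balance condition. This gives 3). ▲

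By 2), $G(S)<\infty$. A server with $\rho_i^A=0$, where $A\supseteq B$, is not in $B$. It contributes $c_i\theta_+$ to $G(A)$, and removing it does not change the other loads. Hence the loads of an optimal set lie in $(0,\rho_*]$. By 3), $G(A)>0$ for every nonempty $A$.

**Lemma 2.** *The process $w$ has a unique stationary distribution, and $\mathbf E\exp(\alpha\max_iw_i(0))<\infty$ for some $\alpha>0$.*

**Proof.** Let $V(w)=\sum_ic_ie^{\alpha w_i}$. A balanced allocation on $S$ shows that
$$
\sum_f\lambda_f\exp\big(\alpha\min_{i\in S_f}w_i\big)\le\rho_*V(w).
$$
Therefore the generator $\mathcal L$ of $w$ satisfies
$$
\mathcal LV\le\big(\rho_*\max_ic_i\psi(\alpha/c_i)-\alpha\big)V+\alpha c(S).
$$
By (2), the coefficient of $V$ is negative for small $\alpha$. Bounded sets are petite, since a long enough interval without arrivals empties the network. By the Foster–Lyapunov criterion [11], such a drift inequality, with petite sublevel sets of $V$, gives positive Harris recurrence and integrability of $V$. ▲

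**Limit trajectories.** A *limit trajectory* on $[0,T]$ is a pointwise limit of realizations of $(w^n,X^n,E^n,D^n)$ along a sequence $n\to\infty$. We denote it again by $(w,X,E,D)$. By Helly's theorem, any sequence of realizations with $w^n(0)$ and $X^n(T)$ bounded has a subsequence converging to one. The functions $E,D$ are Lipschitz. The functions $X$ are nondecreasing and may have jumps. For $s\le t$,
$$
-(t-s)\le w_i(t)-w_i(s)\le\big(X_i(t)-X_i(s)\big)/c_i . \tag{6}
$$

Given finitely many functions of bounded variation, at almost every time all are differentiable, and any two that coincide have equal derivatives. All relations between derivatives below refer to such times.

Put $e_{fi}=\dot E_{fi}$ and $e_i=\dot E_i$. Then
$$
\sum_{i\in S_f}e_{fi}=\lambda_f,\qquad e_{fi}=\dot X_{fi}=0\ \text{ unless } i\in S_f \text{ and } w_i=\min_{j\in S_f}w_j, \tag{7}
$$
$$
\dot X_i\le c_i(1+\dot w_i),\ \text{ with equality if }w_i>0. \tag{8}
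$$
Indeed, the oscillation of $w_i^n$ on $[t-h,t+h]$ is at most $2h+(X_i^n(t+h)-X_i^n(t-h))/c_i$. So at a continuity point $t$ of $X$, an inequality $w_i(t)>w_j(t)$ or $w_i(t)>0$ holds for $w^n$ throughout a fixed neighborhood of $t$, for all large $n$.

Define the *cost* $I$ by
$$
L_i=\sup_{0\le p<\theta_+}\{p\dot X_i-e_i\psi(p)\},\qquad \sigma(s,t)=\sum_i\Big(X_i(t)-X_i(s)-\int_s^t\dot X_i\Big),
$$
$$
I(s,t)=\int_s^t\sum_iL_i+\theta_+\sigma(s,t),
$$
with $\infty\cdot0=0$. The singular part is charged as in [12]. We have $L_i\ge0$ and $\sigma\ge0$, and $I$ is additive over adjacent intervals.

We repeatedly use the following observation. Suppose that for finite constants $K,K'$ the function $K\sum_iX_i(u)+K'u-H(u)$ is nondecreasing. We then say that $H$ is *$K$-dominated*. The increment of a nondecreasing function is at least the integral of its derivative. Hence
$$
H(t)-H(s)\le\int_s^t\dot H+K\sigma(s,t). \tag{9}
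$$

We also need a bound for the highest servers. Fix $\theta_0\in(0,\Theta(\rho_*))$, and put $\delta=\theta_0-\rho_*\psi(\theta_0)>0$ and $c_0=\min_ic_i$. Let $m=\max_iw_i$ and $C=\{i:w_i=m\}$. By (7), $\sum_Ce_i\le\lambda(C)\le\rho_*c(C)$. Taking $p=\theta_0$, and using (8) and $L_i\ge0$, we obtain
$$
\sum_{i:w_i=m}L_i\ge c_0(\theta_0\dot m+\delta)\qquad\text{when }m>0. \tag{10}
$$

**Lemma 3.** *For each $\gamma\in[0,\infty)$ there is $T_0$ with the following property. Let $T\ge T_0$, and let $\Gamma_n$ be events with $\liminf_n\frac{-1}n\ln\Pr(\Gamma_n)\le\gamma$. Then some limit trajectory on $[0,T]$, obtained from realizations in $\Gamma_n$, satisfies $I(0,T)\le\gamma$ and $w(t_0)=0$ for some $t_0\le T_0$.*

**Proof.** For continuous $p:[0,T]\to[0,\theta_+)^S$ put
$$
\Lambda^n(p)=\sum_i\int_0^T\big(p_i\,dX_i^n-\psi(p_i)\,dE_i^n\big).
$$
The processes $X_i$ have no common jumps, and the length of a message is independent of the past and of its destination. So $e^{n\Lambda^n(p)}$ is the final value of a positive local martingale started at 1. Consequently $\Pr(\Lambda^n(p)>b)\le e^{-nb}$.

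Choose a uniformly dense sequence $p^1,p^2,\dots$ of such functions, with $p^1$ a positive constant. Pass to a subsequence along which $\Pr(\Gamma_n)\ge e^{-n\gamma_n}$ with $\gamma_n\to\gamma$. Put $b_n=\gamma_n+n^{-1/2}$. By Lemma 2, the probability that
$$
\max_{j\le n}\Lambda^n(p^j)>b_n\quad\text{or}\quad\alpha\max_iw_i^n(0)>b_n
$$
is at most $(n+O(1))e^{-nb_n}$. For large $n$ this is less than $\Pr(\Gamma_n)$. Choose a realization in $\Gamma_n$ for which neither inequality holds.

The bound for $p^1$ bounds $X^n(T)$, so we can extract a limit trajectory. It satisfies $m(0)\le\gamma/\alpha$ and, for all continuous $p$,
$$
\sum_i\int_0^T\big(p_i\,dX_i-\psi(p_i)\,dE_i\big)\le\gamma .
$$
Here $dX_i$ is the weak limit of the measures $dX_i^n$. By dominated convergence, the inequality extends to Borel functions with values in $[0,K]$, for any $K<\theta_+$.

Take $p_i=K$ on a Lebesgue null set carrying the singular part of $dX_i$. Elsewhere let $p_i$ be the least maximizer of $p\dot X_i-e_i\psi(p)$ on $[0,K]$. Letting $K\uparrow\theta_+$ gives $I(0,T)\le\gamma$.

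The function $c_0(\theta_0m(t)+\delta t)$ is $\theta_0$-dominated, by (6). If $m>0$ throughout $[0,T_0]$, then (9) and (10) give $c_0(\delta T_0-\theta_0\gamma/\alpha)\le\gamma$. This is false for large $T_0$. ▲

We now come to the main estimate. For $0<K<\theta_+$ put
$$
G_K(A)=\min_{\text{allocations on }A}\ \sum_{i\in A}c_i\min\{\Theta(\rho_i),K\},\qquad G_K(\emptyset)=0,
$$
and for $y\in[0,\infty)^S$ put
$$
\widehat G_K(y)=\int_0^\infty G_K(\{i:y_i>x\})\,dx .
$$
The functions minimized in $G_K$ are continuous on a compact set and increase with $K$. So their minima converge to the minimum of their limit. By Lemma 1,
$$
\sum_{i\in A}c_i\check\Theta(\rho_i^A)\le\lim_{K\uparrow\theta_+}G_K(A)\le G(A), \tag{11}
$$
with equality throughout under (5).

**Lemma 4.** *Consider a limit trajectory, times $s\le t$, and a vector $y\ge w(s)$. Define the records $M_i(u)=\max\{y_i,\sup_{[s,u]}w_i\}$. Then*
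$$
\widehat G_K(M(t))-\widehat G_K(y)+\int_s^t\sum_{i:\dot M_i=0}L_i\ \le\ I(s,t).
$$

**Proof.** Put $H(u)=\widehat G_K(M(u))$. Extending an allocation from $U$ to $U\cup\{i\}$ can only increase the loads in $U$, and $\Theta$ is nonincreasing. Hence $G_K(U\cup\{i\})\le G_K(U)+Kc_i$. By (6), the increments of $c_iM_i$ do not exceed those of $X_i$. So $H$ is $K$-dominated, and by (9) it is enough to prove
$$
\dot H\le\sum_{i:\dot M_i>0}L_i . \tag{12}
$$

Fix a time and split $S$ into the blocks $C$ on which $M_i$ takes a common value $M_C$. The derivatives within a block have a common value $\dot M_C\ge0$. Let $U_C=\{j:M_j>M_C\}$. Raising $C$ by a small amount $h$ changes the level set from $U_C$ to $U_C\cup C$ on an interval of levels of length $h$. Since $\widehat G_K$ is Lipschitz,
$$
\dot H=\sum_C\dot M_C\,\big[G_K(U_C\cup C)-G_K(U_C)\big]. \tag{13}
$$

Let $\dot M_C>0$ and $i\in C$. A server below its record does not change the record, so $w_i=M_C>0$ and $\dot w_i=\dot M_C$. If $e_{fi}>0$, then (7) gives
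$$
M_j\ge w_j\ge w_i=M_C\qquad\text{for all }j\in S_f .
$$
Thus $f\in F(U_C\cup C)\setminus F(U_C)$.

Take an allocation attaining $G_K(U_C)$. Extend it to $U_C\cup C$ by giving the amount $e_{fi}$ of each new flow $f$ to each $i\in C$, and placing the rest of $\lambda_f$ anywhere in $S_f$. This shows that
$$
G_K(U_C\cup C)-G_K(U_C)\le\sum_{i\in C}c_ip_i,\qquad p_i=\min\{\Theta(e_i/c_i),K\}. \tag{14}
$$
We have $e_i\psi(p_i)\le c_ip_i$, by the definition of $\Theta$. So (8) gives
$$
L_i\ge p_ic_i(1+\dot M_C)-e_i\psi(p_i)\ge c_ip_i\dot M_C .
$$
Together with (13) and (14), this proves (12). ▲

For the opposite estimate we prescribe a way of overloading the network. A *scenario* on $[0,T]$ consists of a set $A(t)$ and an allocation $a(t)$ on it, both piecewise constant, with all loads $\rho_i(t)$, $i\in A(t)$, in $(0,\hat\lambda)$. Its trajectory $z$ is given by $z(0)=0$ and
$$
\dot z_i=v(\rho_i(t))\quad(i\in A(t)),\qquad \dot z_i=-\mathbf 1_{\{z_i>0\}}\quad(i\notin A(t)).
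$$
We require that, for each $f\in F(A(t))$, the servers with $a_{fi}(t)>0$ have a common load and minimize $z_j(t)$ over $j\in S_f$. The cost of the scenario is
$$
\mathcal C=\int_0^T\sum_{i\in A(t)}c_i\,\Theta(\rho_i(t))\,\dot z_i(t)\,dt .
$$

**Lemma 5.** *If a scenario has $z_i(T)\ge1$ for all $i\in B$, then $\limsup_{x\to\infty}\frac{-1}x\ln\Pr(\omega\ge x)\le\mathcal C$.*

**Proof.** Write $\theta_i=\Theta(\rho_i(t))$. For $f\in F(A(t))$ let $p_f(t)$ be the common value of $\theta_i$ on the servers with $a_{fi}(t)>0$. For the other flows put $p_f(t)=0$. Change the law of the input by the density
$$
\exp\Big(n\sum_f\int_0^T\big(p_f\,d\zeta_f^n-\lambda_f\psi(p_f)\,dt\big)\Big).
$$
Under the new law the inputs are compound Poisson on each interval of constancy, and the law of $w(0)$ is unchanged. Hence, in probability, $w^n(0)\to0$ and $\zeta_f^n(t)\to\int_0^t\lambda_f\psi'(p_f)$ uniformly on $[0,T]$. Also, $n^{-1}$ times the logarithm of the density tends to
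$$
\int_0^T\sum_f\lambda_f\big(p_f\psi'(p_f)-\psi(p_f)\big)
=\int_0^T\sum_{i\in A(t)}c_i\rho_i\big(\theta_i\psi'(\theta_i)-\psi(\theta_i)\big)=\mathcal C .
$$
So there are events $\Gamma_n$, of original probability at least $e^{-n(\mathcal C+o(1))}$, on which these limits hold with errors tending to zero uniformly.

A limit trajectory obtained from $\Gamma_n$ is Lipschitz and starts at zero. We claim that it satisfies $w\ge z$. Put $\mu=\min_i(w_i-z_i)$. Consider a time at which $\mu<0$, and let $R$ be the set of servers attaining the minimum. Then $z_i>0$ on $R$.

If $a_{fi}>0$ for some $i\in R$, then every $j\in S_f\setminus R$ has
$$
w_j>z_j+\mu\ge z_i+\mu=w_i .
$$
By (7), all the work of $f$ enters $R$. Using (8), we obtain
$$
\sum_{i\in R}c_i(1+\dot w_i)\ge\sum_{i\in R}\dot X_i\ge\sum_{i\in R\cap A(t)}c_i\rho_i\psi'(\theta_i)=\sum_{i\in R}c_i(1+\dot z_i).
$$
Thus $\dot\mu\ge0$ almost everywhere on $\{\mu<0\}$. Since $\mu(0)=0$, the claim follows.

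By the subsequence property, for each $\varepsilon>0$ and all large $n$ the event $\Gamma_n$ implies $\min_{i\in B}w_i^n(T)\ge1-\varepsilon$. Stationarity and monotonicity in $x$ bound the upper limit in the lemma by $\mathcal C/(1-\varepsilon)$. Let $\varepsilon\to0$. ▲

**Proof of Theorem 1.** Let $A$ be optimal, and let $a$ be balanced on $A$. Take $T\ge\max_{i\in A}1/v(\rho_i^A)$, and put $z(t)=z^A(t-T)$ and $A(t)=\{i:z_i(t)>0\}$.

If $a_{fi}>0$ and $j\in S_f$, then $\rho_j^A\ge\rho_i^A$. Since $v$ decreases, $z_j\ge z_i$. Hence every flow contributing to $A(t)$ belongs to $F(A(t))$, and the restrictions of $a$ to $F(A(t))$ form a scenario with trajectory $z$. Its cost is $G(A)=J$. Lemma 5 gives the last inequality in 1).

Now let $\gamma$ be the lower limit in 1). It is finite, and by monotonicity it can be computed along integers. Apply Lemma 3 to $\Gamma_n=\{\min_{i\in B}w_i^n(T)\ge1\}$. Then apply Lemma 4 on $[t_0,T]$ with $y=0$. The set $\{i:M_i(T)>x\}$ contains $B$ for $x<1$, so
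$$
\gamma\ge\widehat G_K(M(T))\ge\min_{A\supseteq B}G_K(A).
$$
Letting $K\uparrow\theta_+$ and using (11) proves 1). Under (5) we have $\check J=J$, which proves 2).

Suppose that (5) fails. The continuous function $\Theta$ is then not midpoint convex on $(0,\hat\lambda)$. Choose $0<r_2<r_1<r_3<\hat\lambda$ such that
$$
\Theta(r_1)+\Theta(r_3)<2\Theta(\bar r),\qquad \bar r=(r_1+r_3)/2. \tag{15}
$$
Take three servers with speeds
$$
c_1=1,\qquad c_2=\frac{2\Theta(\bar r)-\Theta(r_1)}{\Theta(r_2)},\qquad c_3=1-c_2 .
$$
The numerator of $c_2$ lies between $\Theta(r_3)$ and $\Theta(r_1)$, so $0<c_2<1$. Take three flows with access to $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$, of rates $r_1$, $c_2r_2$ and $r_3-c_2r_2$. Let $B=\{1,2\}$.

The balanced loads on $B$ are $(r_1,r_2)$. On $S$, the third flow is exactly sufficient to raise all three loads to $\bar r$. So the network is stable, and the choice of $c_2$ gives
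$$
J=G(B)=G(S)=2\Theta(\bar r).
$$

Since $v(r_3)<v(r_1)<v(r_2)$, there is $h\in(0,1)$ with
$$
\frac h{v(r_3)}+\frac{1-h}{v(r_2)}=\frac1{v(r_1)}=:T .
$$
Until time $h/v(r_3)$ use the set $S$. Give the second flow to server 2, and give the amounts $c_2(r_3-r_2)$ and $c_3r_3$ of the third flow to servers 2 and 3. The loads are $(r_1,r_3,r_3)$. Afterwards use the set $B$ with loads $(r_1,r_2)$.

In the first phase $z_2=z_3$. The function $z_1$ is linear, $z_2$ is convex, and both go from 0 to 1. So $z_2\le z_1$, and we have a scenario. By (15), its cost is
$$
\Theta(r_1)+h\Theta(r_3)+(1-h)c_2\Theta(r_2)=h\big[\Theta(r_1)+\Theta(r_3)\big]+(1-h)J<J .
$$
Lemma 5 proves 3). ▲

**Proof of Theorem 2.** Let $A$ attain $J_0$, and let $A'$ be its set of most loaded servers. By Lemma 1, $\lambda(A')/c(A')\ge\lambda(A)/c(A)>0$. So $g(A')<g(A)$ unless $A'=A$. Hence the balanced loads on $A$ are equal, and $G(A)=J_0$. Part 1) of Theorem 1, applied to a flow of $F(A)$, shows that the upper limit is at most $J_0$.

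For the lower limit, let $K<\theta_+$ be the maximum of $\Theta(\lambda(A)/c(A))$ over the sets with $F(A)\ne\emptyset$. On a limit trajectory put
$$
q=\max_f\min_{i\in S_f}w_i,\qquad H=J_0\,q+K\sum_ic_i(w_i-q)^+ .
$$
Then $H=\int_0^\infty h(\{i:w_i>x\})\,dx$, where $h(A)=J_0$ if $F(A)\neq\emptyset$ and $h(A)=Kc(A)$ otherwise. In the first case $J_0\le Kc(A)$. So adding a server $i$ to any set increases $h$ by at most $Kc_i$. Since $H$ is also Lipschitz in $w$, (6) shows that it is $K$-dominated.

Let $U=\{i:w_i>q\}$ and $C=\{i:w_i=q\}$. By (7), $e_i=0$ on $U$, and hence $L_i\ge Kc_i(1+\dot w_i)$ there. Therefore
$$
\dot H-\sum_{i\in U}L_i\le J_0\dot q-Kc(U)(1+\dot q). \tag{16}
$$
Since $\dot q\ge-1$, the right side is nonpositive when $\dot q\le0$.

If $\dot q>0$, then $q>0$. Put $A=U\cup C$ and $\theta=\Theta(\lambda(A)/c(A))$. We have $F(A)\ne\emptyset$, so $\theta\le K$ and $g(A)\ge J_0$. By (7), $\sum_Ce_i\le\lambda(A)$, and thus
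$$
\sum_{i\in C}L_i\ge\theta c(C)(1+\dot q)-\lambda(A)\psi(\theta)=g(A)\dot q-\theta c(U)(1+\dot q).
$$
This is at least the right side of (16). In both cases $\dot H\le\sum_iL_i$.

By (9), a limit trajectory with $w(t_0)=0$ and $q(T)\ge1$ has cost at least $J_0$. Apply Lemma 3 to the events $\{\max_f\min_{i\in S_f}w^n_i(T)\ge1\}$. ▲

**Proof of Theorem 3.** Suppose the assertion fails for some $T_1$ and $\varepsilon$. Take $T_0$ from Lemma 3 with $\gamma=J$, put $T=T_0+T_1$, and shift the moment of observation to $nT$. Along a subsequence, the events that the delay is at least $n$ and the deviation exceeds $\varepsilon$ have exponent $J$, by Theorem 1. Lemma 3 gives a limit trajectory obtained from these events with
$$
w(t_0)=0,\qquad \min_{i\in B}w_i(T)\ge1,\qquad I(t_0,T)\le J .
$$
We show that, on $[t_0,T]$, $X$ is continuous and $w(t)=z^A(t-T)$ for an optimal $A$. Monotone functions with a continuous pointwise limit converge uniformly, so this is a contradiction.

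*Step 1: the records.* Let $M$ be the records from time $t_0$, with $y=0$. Lemma 4 and (11) give
$$
\int_0^\infty G(\{i:M_i(T)>x\})\,dx+\int_{t_0}^T\sum_{i:\dot M_i=0}L_i\le J .
$$
The level sets are therefore optimal for $x<1$ and empty for $x\ge1$. Those with $x<1$ are nested, so they all equal one optimal set $A$. Thus
$$
M(T)=\mathbf 1_A,\qquad L_i=0\ \text{ almost everywhere on }\{\dot M_i=0\}. \tag{17}
$$

*Step 2: the final state.* Fix $s\in[t_0,T]$. Apply Lemma 4 on $[t_0,s]$ with $y=0$, and on $[s,T]$ with $y_i=\min\{M_i(s),m(s)\}$. Adding the two inequalities gives
$$
\int_{m(s)}^\infty G_K(\{i:M_i(s)>x\})\,dx+\min_{A'\supseteq B}G_K(A')\le J .
$$
Letting $K\uparrow\theta_+$, we find $m(s)=\max_iM_i(s)$. So $m$ is nondecreasing.

If $m(s)=1$ for some $s<T$, then $m=1$ on $[s,T]$. There the highest servers have $\dot M_i=0$, and (10) contradicts (17). Hence $M_i(s)<1=M_i(T)$ for all $s<T$ and $i\in A$. The lower bound in (6) now gives $w(T)=\mathbf 1_A$.

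*Step 3: equations for the trajectory.* Let $a$ be balanced on $A$. Write $\rho_i=\rho_i^A$, $\theta_i=\Theta(\rho_i)$ and $P=P(t)=\{i:w_i(t)>0\}$. By (17), $P\subseteq A$. By (7), only flows of $F(P)$ have $e_{fi}>0$ with $i\in P$. The balance condition and (3) give
$$
\sum_{i\in P}e_i\psi(\theta_i)\le\sum_{f\in F(P)}\lambda_f\max_{j\in S_f}\psi(\theta_j)
=\sum_{f\in F(P)}\sum_ia_{fi}\psi(\theta_i)\le\sum_{i\in P}c_i\theta_i . \tag{18}
$$
For $H=\sum_{i\in A}c_i\theta_iw_i$ it follows that
$$
\sum_iL_i\ge\sum_{i\in P}\big[\theta_ic_i(1+\dot w_i)-e_i\psi(\theta_i)\big]\ge\dot H . \tag{19}
$$

The function $H$ is $K$-dominated with $K=\max_i\theta_i<\theta_+$, and $H(T)-H(t_0)=J\ge I(t_0,T)$. By (9), $\sigma(t_0,T)=0$. So $X$ and $w$ are absolutely continuous on $[t_0,T]$. Moreover, (18) and (19) are equalities almost everywhere. For $i\in P$ these equalities imply:

(i) if $e_{fi}>0$, then $f\in F(P)$ and $\rho_i=\min_{j\in S_f}\rho_j$;

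(ii) if $a_{fi}>0$, then $f\in F(P)$;

(iii) $\theta_i$ attains the supremum in $L_i$, so $c_i(\dot w_i-v(\rho_i))=\psi'(\theta_i)(e_i-c_i\rho_i)$.

*Step 4: their solution.* Fix a nonempty group $C=\{i\in A:\rho_i=\rho\}$ and put $v=v(\rho)$. By (i) and (ii), both $\sum_{P\cap C}e_i$ and $\sum_{P\cap C}c_i\rho_i$ equal the total rate of the flows $f\in F(P)$ with $\min_{j\in S_f}\rho_j=\rho$. So (iii) gives
$$
\frac d{dt}\sum_{i\in C}c_iw_i=v\,c(P\cap C). \tag{20}
$$

Take a time $s$ at which (ii) holds and $Q=P(s)\cap C$ is nonempty. For $t\ge s$ put $\mu(t)=\min_{i\in Q}w_i(t)$, and let $R\subseteq Q$ be the set attaining this minimum.

Suppose $\mu(t)>0$, and let $a_{fi}>0$ with $i\in R$. By (ii), $S_f\subseteq P(s)\cap P(t)$. If $e_{fj}(t)>0$, then $j\in C$ by (i), so $j\in Q$. Also $w_j(t)\le w_i(t)$ by (7), so $j\in R$. Thus $\sum_Re_j\ge\sum_Rc_j\rho_j$, and (iii) gives $\dot\mu\ge v$. Since $\mu(s)>0$, we conclude that
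$$
\mu(t)\ge\mu(s)+v(t-s),\qquad s\le t\le T. \tag{21}
$$

As $\mu(T)=1$, we must have $s>T-1/v$. So $P\cap C$ is empty at almost all earlier times. The integral of (20) over $[t_0,T]$ equals $c(C)$. This forces $t_0\le T-1/v$, and $C\subseteq P(s)$ for almost all $s>T-1/v$.

Letting $s\downarrow T-1/v$ in (21) gives $w_i(t)\ge z_i^A(t-T)$ for $i\in C$. By (20), equality holds. Outside $A$ both sides vanish, by (17). ▲

## 3. The role of the length distribution. Examples

Condition (5) covers the usual distributions of low variability.

**Proposition 1.** *Suppose $\xi$ has increasing failure rate, that is, $\Pr(\xi>x)$ is log-concave on $[0,\infty)$. Then (1) and (5) hold.*

**Proof.** Put
$$
u(\theta)=\frac{\psi(\theta)}{\theta}=\int_0^\infty e^{\theta x}\Pr(\xi>x)\,dx .
$$
The function $-x^{-1}\ln\Pr(\xi>x)$ is nondecreasing, and its limit is $\theta_+>0$. If this limit is finite, then $\Pr(\xi>x)\ge e^{-\theta_+x}$, so $u(\theta)\to\infty$ as $\theta\uparrow\theta_+$. If it is infinite, $\varphi(\theta)\to\infty$ because $\xi>0$. This gives (1).

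Condition (5) says that $1/u$ is convex, or $uu''\le2(u')^2$. Equivalently, the probability density proportional to $e^{\theta x}\Pr(\xi>x)$ has coefficient of variation at most 1. This density is log-concave on $[0,\infty)$. Such a density has increasing failure rate, and hence coefficient of variation at most 1 [13]. ▲

The next statement confirms that the collective behavior found in [1] does not depend on the circular form of the network.

**Proposition 2.** *Assume (1), and suppose $\lambda(A)/c(A)<\lambda(S)/c(S)$ for every nonempty $A\ne S$. Let all rates vary by a common factor. For $\rho_*<\hat\lambda$ close enough to $\hat\lambda$, every flow has delay exponent $c(S)\Theta(\rho_*)$. Under (5), conditionally on a large delay of any flow, all scaled levels converge to the same trajectory $(1+v(\rho_*)t)^+$, $t\le0$.*

**Proof.** By Lemma 1, all balanced loads on $S$ equal $\rho_*$. Hence $G(S)=g(S)=c(S)\Theta(\rho_*)$, which tends to 0 as $\rho_*\uparrow\hat\lambda$. The loads on proper subsets stay away from $\hat\lambda$, so their values of $G$ and $g$ stay away from 0. Thus eventually $J=J_0=G(S)$ for every flow, and $S$ is the only optimal set. Apply part 1) of Theorem 1 and Theorems 2 and 3. ▲

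We finish with the three families of distributions considered in [1].

**1. Exponential length.** For mean 1 we have $\Theta(\rho)=(1-\rho)^+$, and
$$
J=\min_{A\supseteq B}\big[c(A)-\lambda(A)\big].
$$
This is a minimum cut problem. Join a source to each flow $f$ by an arc of capacity $\lambda_f$, and each server $i$ to a sink by an arc of capacity $c_i$. Add arcs of infinite capacity from each $f$ to the servers of $S_f$, and from the source to the servers of $B$. The minimum cut has value $J+\lambda(S)$. So $J$ can be computed in polynomial time.

**2. A mixture of two different exponential lengths.** The density proportional to $e^{\theta x}\Pr(\xi>x)$ is again such a mixture. Its coefficient of variation exceeds 1, by the Cauchy–Schwarz inequality. So (5) fails, and formula (4) overestimates the exponent in some network. Theorem 2 still gives the exponent in every network whose flows are equivalent by symmetry.

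**3. Constant length.** Let $\xi=1$. Proposition 1 applies, and $v(\rho)=\Theta(\rho)+\rho-1$.

Take two unit-speed servers, a flow of rate $0.8$ with access to server 1 only, and a flow $f_1$ of rate $0.2$ with access to both. Then $J=\Theta(0.8)+\Theta(0.2)\approx3.09$, whereas a pooled server would give $2\Theta(0.5)\approx2.51$. Before a delay of size $n$, server 1 rises for a time of about $4.33\,n$, and server 2 only for about $0.54\,n$.

In contrast with Example 1, computing $J$ to within $1/8$ is NP-hard for constant lengths. Take an instance of the set cover problem with $N$ elements and $N'$ sets, and build the following network.

- Each set is a server of speed 1, with its own flow of rate $1/2$.
- Each element is a server of speed $c=1/(32NN')$.
- Each element shares a flow of rate $c/(4N')$ with each set containing it.
- The flow $f_1$ has access to all the elements. Its rate is $c\eta$, where $\eta\le1/4$ and $c\ln(1/\eta)>4N'+1$.

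The number $\eta$ can be written with polynomially many digits. From (3), $\ln(1/\rho)\le\Theta(\rho)\le2/\rho$ for $0<\rho<1$.

For any $A\supseteq B$ there is a balanced allocation giving all shared flows to the elements, whose loads then do not exceed $1/2$. In particular, the network is stable. Each set in $A$ costs $\Theta(1/2)\in[\ln2,4]$. The elements covered by these sets cost at most $1/4$ in total. An uncovered element costs more than $4N'+1$, which exceeds the cost of any cover. Therefore
$$
0\le J-k\,\Theta(1/2)\le1/4,
$$
where $k$ is the size of the smallest cover. An approximation of $J$ to within $1/8$ determines $k$.

When (5) fails, the exact exponent of an individual flow in a general network remains open. The scenario in part 3) of Theorem 1 suggests that it involves the speeds $v(\rho)$ as well as the exponents $\Theta(\rho)$.
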